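# Optimal LP-Forms for Sums with Coupled Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best bounds on a sum of $C^1$ functions over an $n$-dimensional box are determined from vertex values and from polyhedral inclusions for the vector of summands and for each of its partial derivatives. The optimal envelope is shown to be polyhedral, and its range is computed by linear programs on a grid of $3^n$ points. This extends Mentzer's optimality theorem, in which the summands are bounded independently. The programs reduce to polynomial size when the variables interact with bounded treewidth. In general, exponential cost is unavoidable: with two summands and one additional gradient inclusion for their sum, deciding whether the optimal lower bound is nonnegative is EXPTIME-complete.

## 1 Introduction

A branch and bound method discards a box when a lower bound on the objective exceeds a value already attained. Such bounds are often computed from a short summary of each subfunction, and it is natural to ask how much the summary implies. We study the following problem: *Given values at some vertices of a box, together with range and gradient inclusions, find the largest lower bound on $f=\sum_j f_j$ that follows from them.*

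Mentzer [15, Theorem 4] solved this problem for univariate sums when each $f_j$ has its own range and derivative inclusions and nothing else is known. He gave the multivariate analogue in [15, Section 3]. The optimal inclusion function has a polyhedral envelope, a property he calls being an *LP-form*, and the bound comes from a linear program of polynomial size.

That argument needs the summands to vary independently. In a function graph they generally do not, since partial sums have inclusions of their own and subfunctions are shared. Mentzer observes that the sum may have a better gradient inclusion than the one obtained by addition, and suggests appending further constraints to the envelope [15, Section 4]. We will see that appending every vertex expansion can still miss the optimal bound, even for two summands in two variables.

We remove the independence hypothesis. For consistent data of the polyhedral form (1.1) below, the optimal inclusion function is again an LP-form, and we give primal and dual programs for its range (Theorem 3). They use $3^n$ grid points. Programs of polynomial size exist for bounded treewidth, and for two opposite vertices when there are no range inclusions (Theorem 4).

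We also show that exponential dependence on $n$ is necessary (Theorem 8). For $f=f_1+f_2$, adding a gradient inclusion for $f$ to Mentzer's data turns a problem solvable in polynomial time into an EXPTIME-complete one. The resulting lower bound on running time uses no unproved complexity assumption.

### 1.1 Coupled Inclusions

Let $\boldsymbol X=[a_1,b_1]\times\cdots\times[a_n,b_n]$ with $a_i<b_i$. We collect the subfunctions in a map $\boldsymbol y=(f_1,\ldots,f_m)$ and bound $f=\boldsymbol c\cdot\boldsymbol y$ for a given $\boldsymbol c\in\mathbf R^m$. The data are

$$
\boldsymbol y(\boldsymbol x)\in P,\quad \partial_i\boldsymbol y(\boldsymbol x)\in Q_i\quad \forall\,\boldsymbol x\in\boldsymbol X,\ \forall\, i,\qquad\quad \boldsymbol y(\boldsymbol v)=\boldsymbol y^{\boldsymbol v}\quad\forall\,\boldsymbol v\in V. \tag{1.1}
$$

Here $V$ is a nonempty set of vertices of $\boldsymbol X$, the set $P$ is a polyhedron (possibly $\mathbf R^m$), and the $Q_i$ are nonempty bounded polyhedra. Polyhedra are given by linear inequalities, with rational coefficients whenever running time is discussed.

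The data of [15] are the case in which $P$ and all $Q_i$ are boxes. A range inclusion for any linear combination of the $f_j$ adds two inequalities to $P$, and a gradient inclusion adds two to each $Q_i$. The coordinate functions may be listed among the $f_j$, so $P$ can also carry any polyhedral envelopes that have already been computed.

**Definition.** A $C^1$ map satisfying (1.1) is *admissible*, and the data are *consistent* if such a map exists. The *optimal inclusion function* $F^\star(\boldsymbol x)$ is the closure of the set of values $\boldsymbol c\cdot\boldsymbol y(\boldsymbol x)$ of admissible maps. Its *envelope* is $\{(\boldsymbol x,t):\boldsymbol x\in\boldsymbol X,\ t\in F^\star(\boldsymbol x)\}$. The *optimal lower bound* $\underline F^\star(\boldsymbol X)$ is the infimum of $t$ over the envelope.

### 1.2 Vertex Inclusion Methods

Baumann [3] found the best expansion point for the mean value form, and Hansen, Lagouanelle and Messine [10] compare his bound with a linear program built from $n+1$ vertices. Corner expansions were also used by Neumaier [16] and by Lin and Stadtherr [13]. Araya, Trombettoni and Neveu showed that selecting the best corner is NP-hard [1], and based a contractor on two opposite corners [2]. Such expansions now appear in reachability analysis as well [12]. The recent relaxations of Zhu, He and Tawarmalani [18] capture dependence among subfunctions in a different way, by refining approximations of their graphs.

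For one scalar function, the optimality of expansions from the sample points rests on McShane's extension formula [14]. That formula does not respect inclusions that couple several functions. Foucart [8] studies dependent components in the abstract setting of optimal recovery.

The closest precedent for our construction is the work of Edalat, Lieutier and Pattinson [7], who decide by linear programming whether range and rectangular gradient information on a real-valued Lipschitz function is consistent. We treat coupled vector-valued $C^1$ maps, and we let the grid move with the point being optimized.

## 2 Grid LP-Forms

A vertex expansion relates $\boldsymbol y(\boldsymbol x)$ to one vertex at a time. To combine the information from different vertices, we introduce the values of $\boldsymbol y$ at the projections of $\boldsymbol x$ onto all faces of $\boldsymbol X$.

### 2.1 Interpolation

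A *node* is a word $s\in\{0,*,1\}^n$. It represents the point whose $i$th coordinate is $a_i$, $x_i$ or $b_i$ according as $s_i$ is $0$, $*$ or $1$. Thus $o=(*,\ldots,*)$ represents $\boldsymbol x$. Put $P_s=P\cap\{\boldsymbol y^{\boldsymbol v}\}$ if $s\in\{0,1\}^n$ represents a vertex $\boldsymbol v\in V$, and $P_s=P$ otherwise.

An *edge* $e=(e^-,e^+)$ changes one letter. The edges in $L_i$ change the $i$th letter from $0$ to $*$ and have length $\lambda_e(\boldsymbol x)=x_i-a_i$. Those in $U_i$ change it from $*$ to $1$ and have length $\lambda_e(\boldsymbol x)=b_i-x_i$. With one unknown $\boldsymbol\eta_s\in\mathbf R^m$ for each node, consider the system

$$
\begin{aligned}
\boldsymbol x&\in\boldsymbol X\\
\boldsymbol\eta_s&\in P_s&&\forall\, s\\
\boldsymbol\eta_{e^+}-\boldsymbol\eta_{e^-}&\in\lambda_e(\boldsymbol x)\,Q_i&&\forall\, i,\ \forall\, e\in L_i\cup U_i .
\end{aligned}\tag{2.1}
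$$

If $Q=\{\boldsymbol q:A\boldsymbol q\le\boldsymbol d\}$ is nonempty and bounded, then $\lambda Q=\{\boldsymbol q:A\boldsymbol q\le\lambda\boldsymbol d\}$ for every $\lambda\ge0$. Hence (2.1) is linear in $\boldsymbol x$ and $\boldsymbol\eta$ jointly. Its solution set is bounded, because $V$ is nonempty and the grid is connected.

To recover an admissible map from a solution, we use a smoothed form of piecewise linear interpolation.

**Lemma 1** *Let $a<b$, $x\in[a,b]$ and $\varepsilon>0$. There are nonnegative $C^1$ functions $\phi_0,\phi_*,\phi_1$ on $[a,b]$, with sum $1$, such that:*

*(i) $\phi_0(a)=\phi_1(b)=1$, and $\phi_*(x)\ge1-\varepsilon$ if $a<x<b$;*

*(ii) whenever $Q$ is convex, $\boldsymbol\eta_*-\boldsymbol\eta_0\in(x-a)Q$ and $\boldsymbol\eta_1-\boldsymbol\eta_*\in(b-x)Q$, the derivative of $\phi_0\boldsymbol\eta_0+\phi_*\boldsymbol\eta_*+\phi_1\boldsymbol\eta_1$ lies in $Q$ throughout $[a,b]$.*

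**Proof.** If $x$ is an endpoint, take $\phi_*=0$ and take $\phi_0,\phi_1$ affine. The derivative is then $(\boldsymbol\eta_1-\boldsymbol\eta_0)/(b-a)\in Q$.

Otherwise choose $0<r<\min(x-a,b-x)$. Let $\theta$ be the continuous function equal to $1$ on $[a,x-r]$, equal to $0$ on $[x+r,b]$, and affine in between. Its integral is $x-a$. Define

$$
\phi_0(t)=\frac1{x-a}\int_t^b\theta,\qquad \phi_1(t)=\frac1{b-x}\int_a^t(1-\theta),\qquad \phi_*=1-\phi_0-\phi_1 .
$$

The first two functions are nonnegative and convex. The third is therefore concave, and it vanishes at both endpoints, so it is nonnegative. Since $\phi_0(x)=r/(4(x-a))$ and $\phi_1(x)=r/(4(b-x))$, a small $r$ gives (i). The derivative in (ii) is

$$
\theta\,\frac{\boldsymbol\eta_*-\boldsymbol\eta_0}{x-a}+(1-\theta)\,\frac{\boldsymbol\eta_1-\boldsymbol\eta_*}{b-x},
$$

which lies in $Q$. □

**Lemma 2** *For each $\boldsymbol x\in\boldsymbol X$, the vectors $\boldsymbol\eta_o$ occurring in solutions of (2.1) form exactly the closure of $\{\boldsymbol y(\boldsymbol x):\boldsymbol y\text{ admissible}\}$. In particular, (2.1) is feasible if and only if the data are consistent.*

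**Proof.** Let $\boldsymbol y$ be admissible, and let $\boldsymbol\eta_s$ be its value at the point represented by $s$. Integrating $\partial_i\boldsymbol y$ along each edge gives (2.1), since $Q_i$ is closed and convex. The set of feasible $\boldsymbol\eta_o$ is closed, so it contains the stated closure.

Conversely, let $(\boldsymbol x,\boldsymbol\eta)$ solve (2.1). Apply Lemma 1 in each coordinate and define the $C^1$ map

$$
\boldsymbol y(\boldsymbol t)=\sum_s\boldsymbol\eta_s\prod_i\phi_{i,s_i}(t_i). \tag{2.2}
$$

Its values are convex combinations of the $\boldsymbol\eta_s$, so they lie in $P$. By (i), it has the prescribed values on $V$. The derivative $\partial_i\boldsymbol y$ is a convex combination of derivatives of the kind in (ii), one for each grid line in direction $i$, so it lies in $Q_i$. Thus $\boldsymbol y$ is admissible.

As $\varepsilon\to0$, the value $\boldsymbol y(\boldsymbol x)$ tends to $\boldsymbol\eta_s$, where $s_i$ is $0$, $*$ or $1$ according as $x_i=a_i$, $a_i<x_i<b_i$ or $x_i=b_i$. This node is joined to $o$ by edges of length zero, so $\boldsymbol\eta_s=\boldsymbol\eta_o$. □

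### 2.2 LP-Forms for Coupled Sums

The primal program for the lower bound is

$$
(\mathrm P^\star)\qquad \min\ \boldsymbol c\cdot\boldsymbol\eta_o\qquad\text{subject to (2.1).}
$$

As in [15], the dual searches for a decomposition of $f$ into terms that are easy to bound. Choose a vector $\boldsymbol\pi_e\in\mathbf R^m$ for each edge and set

$$
\boldsymbol\gamma_s=\boldsymbol c_s+\sum_{e^-=s}\boldsymbol\pi_e-\sum_{e^+=s}\boldsymbol\pi_e ,
$$

where $\boldsymbol c_o=\boldsymbol c$ and all other $\boldsymbol c_s$ vanish. Then

$$
\boldsymbol c\cdot\boldsymbol\eta_o=\sum_s\boldsymbol\gamma_s\cdot\boldsymbol\eta_s+\sum_e\boldsymbol\pi_e\cdot(\boldsymbol\eta_{e^+}-\boldsymbol\eta_{e^-}). \tag{2.3}
$$

Write $\underline K(\boldsymbol\pi)=\inf\{\boldsymbol\pi\cdot\boldsymbol q:\boldsymbol q\in K\}$. The dual, in the variables $\boldsymbol\pi_e$ and $\delta_i\in\mathbf R$, is

$$
(\mathrm D^\star)\qquad \max\ \sum_s\underline{P_s}(\boldsymbol\gamma_s)-\sum_i(b_i-a_i)\,\delta_i
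$$

subject to

$$
\sum_{e\in L_i}\underline{Q_i}(\boldsymbol\pi_e)+\delta_i\ge0,\qquad \sum_{e\in U_i}\underline{Q_i}(\boldsymbol\pi_e)+\delta_i\ge0\qquad\forall\, i .
$$

It becomes a linear program when each $\underline K$ is expressed through multipliers for the inequalities defining $K$.

**Theorem 3** *For consistent data (1.1), the optimal inclusion function is an LP-form. Its envelope is the image of the polytope (2.1) under $(\boldsymbol x,\boldsymbol\eta)\mapsto(\boldsymbol x,\boldsymbol c\cdot\boldsymbol\eta_o)$. Both $\mathrm P^\star$ and $\mathrm D^\star$ have optimal value $\underline F^\star(\boldsymbol X)$.*

**Proof.** Lemma 2 gives the envelope, and hence the value of $\mathrm P^\star$.

For the dual, write each edge constraint as $\boldsymbol\eta_{e^+}-\boldsymbol\eta_{e^-}=\boldsymbol\zeta_e$ with $\boldsymbol\zeta_e\in\lambda_e(\boldsymbol x)Q_i$, and attach the multiplier $\boldsymbol\pi_e$ to the equation. By (2.3), the Lagrangian is $\sum_s\boldsymbol\gamma_s\cdot\boldsymbol\eta_s+\sum_e\boldsymbol\pi_e\cdot\boldsymbol\zeta_e$. Its minimum over $\boldsymbol\eta$ and $\boldsymbol\zeta$ is

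$$
\sum_s\underline{P_s}(\boldsymbol\gamma_s)+\sum_i\Big[(x_i-a_i)\sum_{e\in L_i}\underline{Q_i}(\boldsymbol\pi_e)+(b_i-x_i)\sum_{e\in U_i}\underline{Q_i}(\boldsymbol\pi_e)\Big].
$$

The minimum of the $i$th bracket over $x_i$ is $b_i-a_i$ times the smaller of its two sums. This equals $-(b_i-a_i)\delta_i$ for the least feasible $\delta_i$. Hence $\mathrm D^\star$ is a Lagrangian dual of the feasible, bounded linear program $\mathrm P^\star$, and the values agree. □

Upper bounds are obtained by negating $\boldsymbol c$. For $n=1$ there are two edges. Calling their multipliers $\boldsymbol\alpha$ and $-\boldsymbol\beta$, the dual reads

$$
\max\ \boldsymbol\alpha\cdot\boldsymbol y^{a}+\boldsymbol\beta\cdot\boldsymbol y^{b}+\underline P(\boldsymbol\gamma)-(b-a)\delta
$$

subject to $\underline Q(\boldsymbol\alpha)+\delta\ge0$, $\ \underline Q(-\boldsymbol\beta)+\delta\ge0$ and $\boldsymbol\alpha+\boldsymbol\beta+\boldsymbol\gamma=\boldsymbol c$. If $P$ and $Q$ are boxes, $\boldsymbol c=(1,\ldots,1)$, and $\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma$ are restricted to be nonnegative, this is the program $\mathrm D^\Sigma$ of [15, Theorem 4].

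#### Example

Let $f=f_1+f_2$ on $[0,1]^2$, with all four vertices sampled. Suppose that $f_1(1,0)=1$ and that all other vertex values of $f_1$ and $f_2$ are zero. The first three columns of the table give the inclusions. They are satisfied by $f_1=x_1(1-x_2)$ and $f_2=0$.

| | range | $\partial_1$ | $\partial_2$ | intersection of the four vertex expansions at $(\frac12,1)$ |
|---|---|---|---|---|
| $f_1$ | $[-1,1]$ | $[0,1]$ | $[-1,0]$ | $\{0\}$ |
| $f_2$ | $[-1,1]$ | $[-1,1]$ | $\{0\}$ | $[-\frac12,\frac12]$ |
| $f$ | $[-1,1]$ | $[-1,1]$ | $[-1,0]$ | $[-\frac12,\frac12]$ |

The values $f_1=0$ and $f_2=f=-\frac12$ satisfy every vertex expansion of all three functions at $(\frac12,1)$. These expansions therefore give a lower bound of at most $-\frac12$.

The value of $\mathrm P^\star$ is $0$. Indeed, on the edge $x_2=0$ the data force $\partial_1f_1=1$, so $\partial_1f_2\le0$ there. Since $f_2$ vanishes at the vertices and does not depend on $x_2$, it vanishes identically. Finally, $f_1$ vanishes on the edge $x_2=1$ and is nonincreasing in $x_2$, so $f\ge0$.

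### 2.3 Generalizations

An inclusion may be known only on a face of $\boldsymbol X$, either for the values or for a derivative along that face. The successive gradient inclusions of [15, Section 3.1] are of this kind. We impose such an inclusion on the nodes or edges whose letters match the fixed coordinates of the face. On that face the map (2.2) involves only those nodes, so the proof of Lemma 2 is unchanged.

Lemma 2 also describes the possible pairs $(\boldsymbol x,\boldsymbol y(\boldsymbol x))$ jointly. The optimal lower bound on any continuous function of them, such as a product of the $f_j$, is therefore its minimum over (2.1). That minimization need not be convex.

### 2.4 Exploiting Sparsity

The program $\mathrm P^\star$ has polynomial size for fixed $n$. It also has polynomial size when every vertex is sampled, since then $3^n=|V|^{\log_23}$. We give two further cases.

Suppose that the data confine $f_j$ to the variables in a set $S_j$, meaning that the $j$th coordinate vanishes on $Q_i$ for $i\notin S_j$. A *tree decomposition of width $\omega$* is a tree of sets of variables, called bags, each of size at most $\omega+1$. Every $S_j$ must lie in some bag, and the bags containing any one variable must form a subtree.

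**Theorem 4** *For consistent data (1.1), the program $\mathrm P^\star$ has the following smaller equivalents.*

*(a) Given a tree decomposition of width $\omega$, there is an equivalent linear program of size polynomial in the data, the number of bags, and $3^\omega$.*

*(b) If $P=\mathbf R^m$ and $V$ consists of two opposite vertices, there is an equivalent linear program of size polynomial in the data.*

**Proof.** (a) We use nonserial dynamic programming [4], written as linear constraints as in [9]. In (2.1), the $j$th coordinate of $\boldsymbol\eta_s$ depends only on the restriction $s|S_j$. This leaves at most $m3^{\omega+1}$ unknowns besides $\boldsymbol x$. The vertex values give $m|V|$ equations.

Take one inequality of $P$, imposed at all nodes, or one inequality of $Q_i$, imposed on all of $L_i$ or all of $U_i$. The resulting family has the form

$$
\sum_j\psi_j(s|S_j)\le\tau\qquad\forall\, s, \tag{2.4}
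$$

where $\tau$ and the $\psi_j(\cdot)$ are affine in the unknowns. It suffices to shorten each such family.

Root the tree and assign each $j$ to one bag containing $S_j$. For a bag $B$, let $\hat B$ be its intersection with its parent, taken to be empty at the root. Introduce unknowns $\mu_B(s|\hat B)$ and replace (2.4) by $\mu_{\rm root}\le\tau$ together with

$$
\mu_B(s|\hat B)\ \ge\sum_{j\text{ assigned to }B}\psi_j(s|S_j)\ +\sum_{B'\text{ child of }B}\mu_{B'}(s|\hat B')\qquad\forall\, B,\ \forall\, s|B .
$$

There are at most $3^{\omega+1}$ inequalities for each bag. Adding them over all bags gives (2.4).

Conversely, assume (2.4). Let $\mu_B$ be the maximum, over all nodes extending its argument, of the sum of the $\psi_j$ assigned to $B$ and its descendants. The subtree at a child $B'$ shares only the variables of $\hat B'$ with the rest of the tree. Maximizers for the different children can therefore be combined with a given $s|B$, and the new inequalities hold.

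(b) After reflecting coordinates, we may assume that $V=\{\boldsymbol a,\boldsymbol b\}$. Replace (2.1) by $\boldsymbol x\in\boldsymbol X$ and

$$
\boldsymbol p_i\in(x_i-a_i)Q_i,\qquad \boldsymbol q_i\in(b_i-x_i)Q_i,\qquad \boldsymbol y^{\boldsymbol a}+\sum_i\boldsymbol p_i=\boldsymbol\eta_o=\boldsymbol y^{\boldsymbol b}-\sum_i\boldsymbol q_i .
$$

A solution of (2.1) supplies such vectors along a directed grid path from $(0,\ldots,0)$ through $o$ to $(1,\ldots,1)$. Conversely, $\boldsymbol\eta_s=\boldsymbol y^{\boldsymbol a}+\sum_{s_i\ne0}\boldsymbol p_i+\sum_{s_i=1}\boldsymbol q_i$ solves (2.1). □

## 3 Complexity of Optimal Inclusions

We now show that no comparable shortcut exists in general. We start from two known ideas: Horn rules can be written as linear inequalities [6], and succinct descriptions can raise complexity exponentially [17]. The difficulty here is that a gradient inclusion imposes the same condition everywhere on the box, and that only two summands are available. We first express the rules as conditions on path weights in a cube, and then express those conditions by vertex values.

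### 3.1 Rule Systems

A *face* of a cube $\{0,1\}^k$ is obtained by fixing some coordinates; the other coordinates are its *free directions*. A *rule system* has finitely many labels $\nu$, one of them called $0$, and derives pairs $(\nu,u)$ with $u\in\{0,1\}^k$. Every pair $(0,u)$ is derivable. The rules are of two kinds.

- A *flip rule* $(\nu,i)$ derives $(\nu,u^{(i)})$ from $(\nu,u)$, where $u^{(i)}$ is $u$ with bit $i$ reversed.
- A *join rule* $(\nu;\nu',\nu'';H)$, where $H$ is a face, derives $(\nu,u)$ from $(\nu',u)$ and $(\nu'',u)$ for $u\in H$.

The *size* of the system is $k$ plus the numbers of labels and rules.

We use the theorem of Chandra, Kozen and Stockmeyer [5] that, for $S(\ell)\ge\log\ell$, deterministic time $2^{O(S(\ell))}$ and alternating space $O(S(\ell))$ define the same class of languages.

**Lemma 5** *Let a language be decidable in time $2^{O(\ell^d)}$ on words of length $\ell$, where $d\ge1$ is an integer. From a word one can compute, in polynomial time, a rule system of size $O(\ell^d)$ and a target pair that is derivable exactly when the word is in the language.*

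**Proof.** Fix an alternating machine for the language. By standard normalizations, it works on one tape of $k=O(\ell^d)$ binary cells, initially encoding the word, and each nonhalting state has two transitions for each scanned bit. Besides $0$, use one label for each combination of state and head position, and one for each transition available at such a combination.

Suppose that a transition $\theta$ writes $b$ in cell $i$ and leads to the state and position $\nu'$. Give it the rules $(\theta,i)$ and $(\theta;\nu',\nu';\{u_i=b\})$. Then $(\theta,u)$ is derivable exactly when $(\nu',u')$ is, where $u'$ is $u$ with bit $i$ set to $b$. Transitions that leave the tape get no rules.

Suppose that $\nu$ has its head at $i$ and has transitions $\theta,\theta'$ on reading $b$. Put $H=\{u_i=b\}$. For a universal state use $(\nu;\theta,\theta';H)$. For an existential state use $(\nu;\theta,\theta;H)$ and $(\nu;\theta',\theta';H)$. For an accepting state use $(\nu;0,0;\{0,1\}^k)$.

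These $O(k)$ rules reproduce the inductive definition of acceptance. The target is the initial configuration. □

With a rule system we associate the following conditions on real functions $h_\nu(u)$:

$$
\begin{aligned}
h_0(u)&\le0\\
h_\nu(u)&=h_\nu(u^{(i)})&&\text{for each flip rule}\\
h_\nu(u)&\le h_{\nu'}(u)+h_{\nu''}(u)&&\text{for each join rule and each }u\in H .
\end{aligned}\tag{3.1}
$$

By induction, every solution is nonpositive on the derivable pairs. The function equal to $0$ on the derivable pairs and to $1$ on all others is a solution.

### 3.2 Path Constraints

From now on, edges are edges of a binary cube, directed from $0$ to $1$, and all paths are directed. A *weighting* $w$ assigns a real number to each edge. The weight of a path is the sum over its edges.

**Definition.** A *local constraint* consists of a face $C$, a set $D$ of one, two or three of its free directions, and one of the conditions $\le0$ and $\ge0$. A *$D$-path* consists of one edge in each direction of $D$, in any order. The constraint requires the weight of every $D$-path in $C$ to meet the condition. We write $=0$ for the pair of both constraints.

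The zero weighting satisfies every local constraint.

**Lemma 6** *From a rule system of size $R$ and a target pair one can compute, in polynomial time, a cube $K$ of dimension $O(R)$, a list of $O(R)$ local constraints, and an edge $e^*$ with the following properties. If the target is derivable, every weighting that satisfies the constraints has $w(e^*)\ge0$. Otherwise some weighting with values in $\{-1,0,1\}$ satisfies them and has $w(e^*)=-1$.*

**Proof.** Add unused labels so that the labels are all binary strings of one length; this at most doubles their number. A vertex of $K$ consists of an *address* $\xi=(u,\nu_1,\nu_2,\nu_3)$ and six further bits $p=(p_1,p_2,p_3)$ and $q=(q_1,q_2,q_3)$.

At each address, the three *main edges* form the path $000\to100\to110\to111$ in $p$, with $q=0$. The $l$th *side edge* leaves the head of the $l$th main edge in direction $q_l$. Denote their weights by $W_l(\xi)$ and $W'_l(\xi)$. Let $K_l$ be the face that contains the $l$th main edges and whose free directions are $p_l$, $q_l$ and the address bits.

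Impose the following constraints.

| | for each | face $C$ | $D$ | condition |
|---|---|---|---|---|
| (a) | address bit $i$ | $K$ | $\{i\}$ | $=0$ |
| (b) | $l$, and bit $i$ of $\nu_{l'}$ with $l'\ne l$ | $K_l$ | $\{p_l,q_l,i\}$ | $=0$ |
| (c) | flip rule $(\nu,i)$ | $K_1$ with $\nu_1=\nu$ | $\{p_1,q_1,u_i\}$ | $=0$ |
| (d) | label $\nu$ | $\nu_1=\nu_2=\nu_3=\nu,\ q=0,\ p_3=0$ | $\{p_1,p_2\}$ | $=0$ |
| (e) | label $\nu$ | $\nu_1=\nu_2=\nu_3=\nu,\ q=0,\ p_1=1$ | $\{p_2,p_3\}$ | $=0$ |
| (f) | join rule $(\nu;\nu',\nu'';H)$ | $u\in H,\ (\nu_1,\nu_2,\nu_3)=(\nu',\nu,\nu''),\ q=0$ | $\{p_1,p_2,p_3\}$ | $\ge0$ |
| (g) | (once) | $\nu_1=0,\ p_2=p_3=0,\ q=0$ | $\{p_1\}$ | $\le0$ |

For the target $(\nu^*,u^*)$, let $e^*$ be the second main edge at the address $(u^*,\nu^*,\nu^*,\nu^*)$.

Suppose that $w$ satisfies the constraints. By (a), edges in address directions have weight zero. In (b), let $\xi'$ arise from $\xi$ by raising bit $i$. The orders $(p_l,i,q_l)$ and $(i,p_l,q_l)$ give

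$$
W_l(\xi)+W_l'(\xi')=0=W_l(\xi')+W_l'(\xi'),
$$

so $W_l(\xi)=W_l(\xi')$. Thus $W_l$ depends only on $u$ and $\nu_l$. By (d) and (e), there are functions $h_\nu$ with

$$
W_1(\xi)=h_{\nu_1}(u),\qquad W_2(\xi)=-h_{\nu_2}(u),\qquad W_3(\xi)=h_{\nu_3}(u). \tag{3.2}
$$

The argument used for (b), applied to (c), gives the equations in (3.1). The path of main edges in (f) gives the join inequalities, and (g) gives $h_0\le0$. If the target is derivable, it follows that $w(e^*)=-h_{\nu^*}(u^*)\ge0$.

Now suppose that the target is not derivable, and let $h$ be the $0$–$1$ solution of (3.1) described above. Define $W_l$ by (3.2), put $W'_l=-W_l$, and give all other edges weight zero. Then $w(e^*)=-1$, and (a) and (g) hold.

A path in (b) or (c) that crosses $p_l$ before $q_l$ uses a main edge and a side edge whose weights cancel. In the opposite order it uses only edges of weight zero. A path in (d) or (e) uses either two cancelling main edges or two edges of weight zero. In (f), the path of main edges has weight $h_{\nu'}(u)-h_\nu(u)+h_{\nu''}(u)\ge0$. Every other path avoids the second main edge, and so uses only nonnegative weights. □

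A local constraint concerns paths with exponentially many different endpoints, but we can afford to sample only a few vertices. The next step fixes the endpoints.

**Definition.** A *global constraint* consists of a face $C$ and integers $\underline g\le\overline g$ of absolute value at most $4\dim C$. It requires every path from the bottom vertex of $C$ to its top vertex to have weight in $[\underline g,\overline g]$. A weighting is *feasible* for a list of global constraints if it satisfies them and has values in $[-4,4]$.

**Lemma 7** *From $r$ local constraints on a cube $K$ one can compute, in polynomial time, $3r$ global constraints on a cube $K'$ of dimension $\dim K+2r$, having $K$ as a face, with the following properties. Every feasible weighting of $K'$ satisfies the local constraints on $K$. Every weighting of $K$ with values in $[-1,1]$ that satisfies the local constraints extends to a feasible weighting of $K'$.*

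**Proof.** Add a pair of coordinates for each local constraint, and identify $K$ with the face on which every pair is $(1,0)$. While treating one constraint, we keep all other pairs at $(1,0)$. We describe a constraint $(C,D,\le0)$; for the other sign, negate all weights and intervals below.

Call the free directions of $C$ outside $D$ *outer*, and let $d$ be their number. Let $C^0$ and $C^1$ be the subfaces of $C$ on which the coordinates in $D$ are all $0$ and all $1$, respectively. Impose the interval $[4d,4d]$ on each of

$$
A=C^0\times\{(0,0)\}\qquad\text{and}\qquad B=C^1\times\{(1,1)\},
$$

and the interval $[-4(d+|D|+2),\,4d-8]$ on $E=C\times\{0,1\}^2$.

In a feasible weighting every edge of $A$ and $B$ has weight $4$, because it lies on a path of $d$ edges with weight $4d$. Take a $D$-path in $C$, from $z\in C^0$ to $z'\in C^1$. Extend it to a path through $E$ as follows. Move within $A$ from its bottom to $(z,0,0)$, enter $K$, follow the $D$-path, leave $K$ for $(z',1,1)$, and move within $B$ to its top. The $d$ outer edges contribute $4d$, and the two edges in the new directions contribute at least $-8$. Hence the $D$-path has weight at most $0$.

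Conversely, take a weighting of $K$ as in the statement. Give weight $4$ to the edges of $A$ and $B$, and weight $-4$ to all other edges of $E$ outside $K$. Different local constraints assign weights to disjoint sets of edges. Give weight zero to any edges that remain.

A path from the bottom of $E$ to its top has $d$ outer edges of weight at most $4$, $|D|$ edges of weight at most $1$, and two edges of weight $-4$. Suppose that all its outer edges lie in $A\cup B$ and all its edges in directions of $D$ lie in $K$. Its intersection with $K$ is then a $D$-path, so its weight is at most $4d-8$. In every other case some edge falls short of its stated bound by at least $3$, and the weight is at most $4d+|D|-8-3\le4d-8$. The lower bound on $E$ holds automatically. □

### 3.3 Sums of Two Functions

We now return to inclusions. For inconsistent data, $\underline F^\star(\boldsymbol X)=+\infty$.

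**Theorem 8** *Let $f=f_1+f_2$ on $\boldsymbol X=[0,1]^n$. Suppose we are given the values of $f_1$ and $f_2$ on a common list of vertices, interval inclusions for their ranges and gradients, and an interval inclusion for the gradient of $f$. Deciding whether $\underline F^\star(\boldsymbol X)\ge0$ is EXPTIME-complete.*

*The problem remains hard for consistent data with $O(n)$ vertices and integer entries of magnitude $O(n^2)$, for which $\underline F^\star(\boldsymbol X)$ is either $0$ or at most $-1$. There is an $\varepsilon>0$ such that no deterministic Turing machine decides these instances in time $O(2^{\varepsilon n})$.*

**Proof.** Linear programs can be solved in polynomial time. By Lemma 2 and Theorem 3, the problem can therefore be decided in time $2^{O(n)}$ times a polynomial in the input length.

For hardness, apply Lemmas 6 and 7 to a rule system of size $R$ with a target pair. We obtain global constraints on $K'=\{0,1\}^N$, with $N=O(R)$, and an edge $e^*$ from $z^-$ to $z^+$. The zero weighting of $K$ extends to a feasible weighting. Hence the minimum of $w(e^*)$ over feasible weightings is $0$ if the target is derivable, and is at most $-1$ otherwise.

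Append two trivial global constraints, with faces $\{z^-\}$ and $\{z^+\}$ and interval $[0,0]$. Repeat constraints until their number is the next power of two, and index them by $\rho\in\{0,1\}^\kappa$. Let constraint $\rho$ have bottom vertex $\bot_\rho$, top vertex $\top_\rho$ and interval $[\underline g_\rho,\overline g_\rho]$. Let $\rho^-$ and $\rho^+$ be indices of the two appended constraints.

*The data.* The variables are $\boldsymbol x=(z,\sigma,\tau)\in[0,1]^N\times[0,1]^\kappa\times[0,1]^\kappa$. With $\Gamma=16N$, the partial derivatives have the following inclusions.

| | each $z_i$ | each $\sigma_i$ | each $\tau_i$ |
|---|---|---|---|
| $f_1$ | $[-4,\Gamma]$ | $[-\Gamma,\Gamma]$ | $\{0\}$ |
| $f_2$ | $[-4,\Gamma]$ | $\{0\}$ | $[-\Gamma,\Gamma]$ |
| $f$ | $[0,2\Gamma]$ | $[-\Gamma,\Gamma]$ | $[-\Gamma,\Gamma]$ |

We may thus write $f_1(z,\sigma)$ and $f_2(z,\tau)$. For each $\rho$, prescribe

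$$
(f_1,f_2)=(0,0)\ \text{ at }(\bot_\rho,\rho,\rho),\qquad (f_1,f_2)=(-\underline g_\rho,\ \overline g_\rho)\ \text{ at }(\top_\rho,\rho,\rho).
$$

Range inclusions will be added at the end. Put $\boldsymbol x^*=(z^+,\rho^+,\rho^-)$, and let $\Delta_e$ denote the increment along an edge $e$ of $K'$. The prescribed values include $f_1(z^+,\rho^+)=f_2(z^-,\rho^-)=0$, so

$$
f(\boldsymbol x^*)=\Delta_{e^*}f_2(\cdot,\rho^-). \tag{3.3}
$$

We show that the least admissible value of $f(\boldsymbol x^*)$ equals the least feasible value of $w(e^*)$.

*From functions to weights.* Given admissible $f_1,f_2$, define

$$
w(e)=\min\Big(4,\ \min_\rho\Delta_ef_2(\cdot,\rho)\Big).
$$

Then $w(e)\in[-4,4]$. For all $\rho$ and $\rho'$, the inclusions give $\Delta_ef_1(\cdot,\rho)\ge-4$ and $\Delta_ef_1(\cdot,\rho)+\Delta_ef_2(\cdot,\rho')\ge0$. Consequently

$$
-\Delta_ef_1(\cdot,\rho)\ \le\ w(e)\ \le\ \Delta_ef_2(\cdot,\rho)\qquad\forall\, e,\ \forall\,\rho. \tag{3.4}
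$$

Summing along any path from $\bot_\rho$ to $\top_\rho$ shows that its weight lies in $[\underline g_\rho,\overline g_\rho]$. So $w$ is feasible, and $f(\boldsymbol x^*)\ge w(e^*)$ by (3.3).

*From weights to functions.* Let $w$ be feasible and fix $\rho$. Assign a starting value $0$ to $\bot_\rho$, $\overline g_\rho$ to $\top_\rho$, and $-8N$ to every other vertex of $K'$. (If $\bot_\rho=\top_\rho$, then $\overline g_\rho=0$.) Define $f_2(z,\rho)$ as the maximum of starting value plus weight over all paths ending at $z$, including the empty path.

All path weights lie in $[-4N,4N]$, as does $\overline g_\rho$, so $|f_2|\le8N$. Appending an edge to a path shows that $\Delta_ef_2(\cdot,\rho)\ge w(e)$. Paths with starting value $-8N$ contribute at most $-4N$, and paths from $\bot_\rho$ to $\top_\rho$ contribute at most $\overline g_\rho$. It follows that

$$
f_2(\bot_\rho,\rho)=0,\qquad f_2(\top_\rho,\rho)=\overline g_\rho,\qquad f_2(z^+,\rho^-)=w(e^*).
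$$

Define $f_1$ in the same way from $-w$ and $-\underline g_\rho$. Then the prescribed values and (3.4) hold, and $|f_1|,|f_2|\le\Gamma/2$. Hence the increments of $f_1$, $f_2$ and $f$ along all edges of $\boldsymbol X$ lie in the tabulated intervals. Extend $f_1$ and $f_2$ multilinearly to $\boldsymbol X$. Each partial derivative is a convex combination of edge increments, so the extensions are admissible, and $f(\boldsymbol x^*)=w(e^*)$. In particular, the data are consistent.

*From a point to the box.* Since $\boldsymbol x^*$ is a vertex, the function $T(\boldsymbol x)=2\Gamma\|\boldsymbol x-\boldsymbol x^*\|_1$ is affine on $\boldsymbol X$. Every admissible sum has $|\partial_if|\le2\Gamma$, so

$$
\min_{\boldsymbol X}\,(f+T)=f(\boldsymbol x^*).
$$

Replace $f_1$ by $f_1+T$, shifting the vertex values and the gradient inclusions of $f_1$ and $f$ accordingly. Before the shift, each admissible $f_j$ vanishes somewhere and has $|\partial_if_j|\le\Gamma$. We can therefore add the range inclusions $[-3\Gamma n,3\Gamma n]$ without excluding any admissible map.

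The optimal lower bound is now $0$ if the target is derivable, and at most $-1$ otherwise. The construction takes polynomial time and has $n=N+2\kappa=O(R)$. It uses $O(n)$ vertices and integers of magnitude $O(n^2)$. Lemma 5 gives EXPTIME-hardness.

Finally, by the time hierarchy theorem [11], some language is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. For this language Lemma 5 applies with $d=1$, so the instances have $n\le c\ell$ for a constant $c$. An algorithm with running time $O(2^{n/(2c)})$ would decide the language in time $O(2^{\ell/2})$, which is impossible. □

## 4 Discussion

Mentzer's theorem gives an optimal envelope that is both polyhedral and inexpensive. Theorem 3 shows that the first property survives every coupling of the form (1.1), and Theorem 8 shows that the second fails under very little coupling. With a single summand, or without the gradient inclusion for $f$, the data in Theorem 8 reduce to those of [15] and the bound can be computed in polynomial time.

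The full grid need not be used to obtain a valid bound. Keeping $o$ and any selection of other nodes and edges gives a relaxation of $\mathrm P^\star$, so accuracy can be traded against size. We have not tested such selections within a branch and bound code.

Theorem 8 concerns the consequences of fixed data. It does not restrict an algorithm that may evaluate $f$ at further points. It also leaves open the best base of the exponential, since the constant $\varepsilon$ has not been optimized.

Interior sample points and second derivative inclusions lie outside (1.1). Nonlinear identities among subfunctions enter only through polyhedral inclusions derived from them. Optimal bounds for these richer kinds of coupled information are not determined here.
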